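# One Node Sample for Every Depth: A Square-Root Law for Linear Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear graph convolutional network (GCN) with $d$ features can be trained on about $d$ nodes, sampled according to the leverage scores of its propagated features. These scores depend on the depth, which is usually tuned after the labels have been collected. We ask how many nodes are needed if one sample must serve every depth up to $L$. Treating the depths separately takes about $dL$ nodes. We show that on undirected graphs the answer is about $d\sqrt L$. Specifically, the largest leverage score that each node attains at any depth sums to at most $2d+d\sqrt{2L\log\kappa}$, where $\kappa$ measures how much a single round of message passing shrinks the features. Moreover, all predictions at all depths lie within relative distance $\delta$ of one subspace of dimension $O(d\sqrt{L\log(e\kappa)\log(1/\delta)})$, and this is optimal in all four parameters. As a consequence, a linear network with a learned nonnegative Bernstein filter of order $L$ can be trained to constant accuracy from $O(d\sqrt{L\log n})$ labels, on any unweighted $n$-node graph and with arbitrary features. We prove matching lower bounds for adaptive algorithms. Directed edges or signed filter coefficients raise the cost to $\Omega(dL)$.

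## 1 Introduction

Linear GCNs separate message passing from learning [2]. Given a symmetric propagation matrix $A\in\mathbb R^{n\times n}$, features $X\in\mathbb R^{n\times d}$ and labels $\mathbf y\in\mathbb R^n$, training at depth $k$ amounts to solving

$$\min_{\mathbf w}\ \|\mathbf y-A^kX\mathbf w\|^2. \tag{1}$$

Shin, Shomorony and Zhao [1] proposed a two-stage method for $k=1$. It estimates the leverage scores of $AX$, and then solves the regression on nodes sampled according to those scores. They also suggest an extension to a fixed larger depth.

The resulting sample is tied to the depth. Message passing moves leverage around the graph, so a node that is essential at one depth can be irrelevant at another. Yet the depth is a hyperparameter, and many architectures learn the propagation rule itself [3]. This leads to our question: *how far can leverage move under message passing, and how many nodes must be sampled if the depth is not fixed in advance?*

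We let the learner see $A$ and $X$, and we count the nodes whose labels it reads. There are two natural tasks. In **all-depth training**, the learner outputs $\tilde{\mathbf w}_0,\dots,\tilde{\mathbf w}_L$ such that, for each $k$, with probability at least $2/3$,

$$\|\mathbf y-A^kX\tilde{\mathbf w}_k\|^2\le(1+\varepsilon)\min_{\mathbf w}\|\mathbf y-A^kX\mathbf w\|^2. \tag{2}$$

In **model selection** over a set of predictions $\mathcal F\subseteq\mathbb R^n$, it outputs $\hat{\mathbf u}\in\mathcal F$ such that, with probability at least $2/3$,

$$\|\mathbf y-\hat{\mathbf u}\|\le(1+\varepsilon)\inf_{\mathbf u\in\mathcal F}\|\mathbf y-\mathbf u\|+\delta\|\mathbf y\|. \tag{3}$$

Both guarantees must hold for every $\mathbf y$.

The predictions at depths $0,\dots,L$ generically span $d(L+1)$ dimensions, and general sampling results give bounds proportional to this number. We show that the worst-case cost of both tasks grows only as $d\sqrt L$. For instance, on unweighted graphs with polynomially bounded integer features, all-depth training takes

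$$\Theta\!\left(\frac d\varepsilon\,\min\{L,\sqrt{L\log n}\}\right)$$

labels when $\varepsilon=O(1/\log 2d)$ and $n$ is a large enough polynomial in $dL/\varepsilon$. No density, expansion or noise assumption is needed.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\operatorname{col}(Z)$ for the column space of $Z$, and $\Pi_V$ for the orthogonal projector onto $V$. The $i$th row of $X$ is $\mathbf x_i^\top$. Logarithms are natural, $L\ge1$, and $c,C$ denote positive absolute constants. We assume that $AX$ has rank $d$. Otherwise, one can delete redundant features for the depths $k\ge1$ and treat depth $0$ separately.

**Related Work:** Appendix A compares our results with earlier work and credits the techniques we use.

## 2 Motivation: Leverage Scores Across Depths

The leverage score of row $i$ of a matrix $Z$ is $\ell_i(Z):=(\Pi_{\operatorname{col}(Z)})_{ii}$. Sampling by overestimates of these scores preserves a regression problem, at a cost proportional to the sum of the overestimates [4]. The smallest overestimates that are valid at every depth are the following.

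**Definition 1.** The *leverage envelope* of node $i$ is $\bar\ell_i:=\max_{0\le k\le L}\ell_i(A^kX)$. Its total is $\Lambda_L:=\sum_i\bar\ell_i$.

Clearly $d\le\Lambda_L\le d(L+1)$. Our bounds involve one further parameter, which depends only on the first round of message passing.

**Definition 2.** The *shrinkage* of $X$ under $A$ is

$$\kappa:=\|A\|\left(\frac{\det(X^\top X)}{\det(X^\top A^2X)}\right)^{1/(2d)}\ \ge 1.$$

**Proposition 1.** If $A$ is invertible, then $\kappa\le\|A\|\|A^{-1}\|$. If $A$ has entries in $\{0,1\}$ and $X$ has integer entries of magnitude at most $M$, then $\kappa\le n^{3/2}M$.

The first claim follows from $X^\top A^2X\succeq\|A^{-1}\|^{-2}X^\top X$. For the second, $\|A\|\le n$, the denominator is a positive integer, and the numerator is at most $(nM^2)^d$ by Hadamard's inequality. Hence $\log\kappa=O(\log nM)$ even when $A^LX$ is exponentially ill-conditioned.

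## 3 Training at All Depths via the Leverage Envelope

Our procedure keeps the two stages of [1], with the envelope in place of the scores of $AX$.

---

**Algorithm 1** ALLDEPTHTRAINING$(A,X,L,\varepsilon)$

1. Let $Q_0$ be an orthonormal basis of $\operatorname{col}(X)$. For $k=1,\dots,L$, let $Q_k$ be one of $\operatorname{col}(AQ_{k-1})$.
2. Set $\bar\ell_i\leftarrow\max_k\|(Q_k)_{i:}\|^2$ and $p_i\leftarrow\min\{1,C\bar\ell_i(\log 2d+1/\varepsilon)\}$.
3. Keep each node $i$ independently with probability $p_i$. Let $S$ be diagonal, with $S_{ii}=p_i^{-1/2}$ for kept nodes and $0$ otherwise.
4. Read the labels of the kept nodes. **Return** $\tilde{\mathbf w}_k\in\arg\min_{\mathbf w}\|S(\mathbf y-A^kX\mathbf w)\|$ for each $k$.

---

### 3.1 First Stage: Bounding the Envelope

**Theorem 1.** For every symmetric $A$,

$$\Lambda_L\le 2d+d\sqrt{2L\log\kappa}.$$

For example, $\kappa=3$ and $L=64$ give $\Lambda_L<14d$, where separate treatment gives $65d$.

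The proof, in Appendix B, tracks the logarithm of the volume spanned by the columns of $A^kX$. Whenever the column space rotates, the growth rate of this quantity increases by an amount at least proportional to the squared angles of rotation. The rate can increase by only $d\log\kappa$ in total, so the sum of the angles grows at most as $\sqrt L$.

### 3.2 Second Stage: One Sample for All Regressions

**Theorem 2.** Algorithm 1 solves all-depth training and reads

$$O\!\left(d\sqrt{L\log(e\kappa)}\,(\log 2d+1/\varepsilon)\right)$$

labels in expectation. With an additional factor $O(\log(2L/\beta))$, one can ensure that (2) holds for all $k\le L$ simultaneously with probability $1-\beta$.

Given Theorem 1, this follows by standard arguments, which we include in Appendix C.

**Run-time:** The envelope takes $O(L(d\cdot\mathrm{nnz}(A)+nd^2))$ arithmetic operations. This is the cost of computing the scores at depth $L$ alone by orthogonal iteration.

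## 4 Learning the Propagation Rule via a Common Subspace

To choose among depths, or among infinitely many filters, we use a stronger structural result. Let

$$\mathcal P_L:=\{A^kX\mathbf w:\ 0\le k\le L,\ \mathbf w\in\mathbb R^d\}.$$

**Definition 3.** A subspace $V$ *$\delta$-captures* a set $\mathcal F$ if $\operatorname{dist}(\mathbf u,V)\le\delta\|\mathbf u\|$ for all $\mathbf u\in\mathcal F$.

The error is relative to each prediction because least squares can rescale $\mathbf w$ freely. A direction that message passing has shrunk exponentially therefore matters as much as any other.

**Theorem 3.** For every symmetric $A$ and $0<\delta\le1/2$, there is a subspace $V$ that $\delta$-captures $\mathcal P_L$ and satisfies

$$\dim V\le Cd\sqrt{L\,\log(e\kappa)\,\log(1/\delta)}.$$

If $A\succeq0$, then $V$ can also be chosen to $\delta$-capture all vectors $\sum_{k=0}^L\theta_kA^kX\mathbf w$ with $\theta_k\ge0$.

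This is our main technical result, and Appendix D contains its proof. We divide the plane of depths and log-eigenvalues into cells of area about $\log(1/\delta)$. Within a cell, only some directions of $\mathbf w$ contribute appreciably. We bound their number by the amount of leverage that crosses the cell. In the eigenbasis of $A$, leverage moves in only one direction as the depth increases, so these bounds telescope.

We now apply the theorem to learned filters. For a simple unweighted graph without isolated nodes, let $\hat A=D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix, and define

$$\mathcal B_L:=\Big\{\sum_{k=0}^L\theta_k(I+\hat A)^k(I-\hat A)^{L-k}X\mathbf w:\ \theta_k\ge0,\ \mathbf w\in\mathbb R^d\Big\}.$$

These are the predictions of BernNet [3] with a linear feature map. They include those of every residual network $\prod_{l=1}^L(I+\alpha_l\hat A)X\mathbf w$ with $|\alpha_l|\le1$, since each factor is a nonnegative combination of $I+\hat A$ and $I-\hat A$.

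**Theorem 4.** Let $0<\varepsilon,\delta\le1/2$. Model selection can be solved from a nonadaptive sample of

1. $O\big(d\varepsilon^{-2}\sqrt{L\log(e\kappa)\log(1/\delta)}\big)$ labels for $\mathcal F=\mathcal P_L$;
2. $O\big(d\varepsilon^{-2}\sqrt{L\log n\,\log(1/\delta)}\big)$ labels for $\mathcal F=\mathcal B_L$, for every real feature matrix $X$.

The proof is in Appendix E. For constant accuracy and $L\gg d^2\log n$, the second bound is smaller than the number of trainable parameters.

## 5 Lower Bounds

The following bounds apply to randomized algorithms that choose nodes adaptively. They concern the expected number of labels read for the worst $\mathbf y$.

**Theorem 5.** Let $0<\varepsilon,\delta\le1/10$, $L\ge C$ and $n\ge(CdL/\varepsilon)^4$. Put $R_*:=\min\{L,\sqrt{L\log n}\}$.

1. There is an unweighted undirected $n$-node graph, with features in $\{0,\dots,n\}$, for which $\Lambda_L\ge cdR_*$. On this instance, all-depth training needs $cdR_*/\varepsilon$ labels, and model selection over $\mathcal P_L$ needs $cdR_*$ labels.
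2. There is a union of cycles on $n$ nodes, with real features, on which model selection over $\mathcal B_L$ needs $cdR_*$ labels.
3. On directed graphs, all-depth training can need $d(L+1)/3$ labels. The same is true of model selection on undirected graphs if the $\theta_k$ in $\mathcal B_L$ may be negative.

The dimension in Theorem 3 is also optimal, up to the point where it reaches the trivial bound $d(L+1)$.

**Theorem 6.** For all $d,L\ge1$, $\kappa_0\ge e^{20}$ and $0<\delta\le e^{-5}$, there are $A\succ0$ and $X$ with $\kappa\le\kappa_0$ such that every subspace that $\delta$-captures $\mathcal P_L$ has dimension at least

$$cd\min\Big\{L,\sqrt{L\log\kappa_0\log(1/\delta)}\Big\}.$$

We prove these results in Appendices F and G.

## 6 Concluding Remarks

We determined the worst-case price of sampling nodes before choosing the depth of a linear GCN. On undirected graphs it is a factor of order $\min\{L,\sqrt{L\log(e\kappa)}\}$. The same square-root dependence governs learned nonnegative filters. Theorems 3 and 6 also have a meaning outside graph learning: they determine how small a subspace can approximate all the orthonormalized iterates of symmetric subspace iteration.

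## 7 Discussion and Future Work

Our results save labels and training nodes. Unlike the first stage of [1], our algorithms read the whole graph. It would be useful to identify graphs on which the envelope can be estimated from a partial view.

Theorem 4 bounds the number of labels, and we make no claim about the time needed to optimize over the nonconvex set $\mathcal B_L$. We also have not shown that its factor $\varepsilon^{-2}$ is necessary, although that dependence is necessary for general nonconvex constraints [17]. Finally, our proofs use a single symmetric operator throughout. Attention layers and nonlinear activations would require other ideas.

## A Related Work

**Sampling for several design matrices:** Chen and Price [5] solve regression on an $m$-dimensional space with $O(m/\varepsilon)$ labels. Applied to the span of $\mathcal P_L$, this gives $O(dL/\varepsilon)$. Sampling by the largest score over a nonlinear family is an established principle [5, 8], and the envelope is an instance of it.

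The closest question is that of Meyer and Musco [6], who show that tuning over many kernels has logarithmic overhead. They rely on a distribution from [7] that dominates the leverage scores of all their kernels. In our setting, the size of such a dominating distribution is the quantity to be determined. Theorem 5 shows that logarithmic overhead is impossible here.

**Approximating Krylov spaces:** Beckermann and Townsend [9] show that a Krylov matrix with Hermitian argument has numerical rank $O(\log L\log(1/\delta))$. Their error is relative to the norm of the whole matrix. Chebyshev approximation replaces $A^k$ by a polynomial of degree $O(\sqrt{k\log(1/\delta)})$, with error $\delta\|A\|^k$ [10].

Neither result controls the error relative to each prediction. Already for $d=1$, the norm $\|A^L\mathbf x\|$ can be as small as $\kappa^{-L}\|A\|^L\|\mathbf x\|$. Replacing $\delta$ by $\delta\kappa^{-L}$ makes both bounds at least linear in $L$ for constant $\kappa>1$. We know of no earlier general bound with relative error that is sublinear in $L$.

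**Techniques:** Log-determinant potentials are used to bound online leverage scores in [11]. Low-rank expansion of an exponential kernel on boxes of bounded area is familiar from butterfly algorithms [12]. The Fourier estimate in Appendix G is standard in kernel interpolation [13]. The main new step is the telescoping count in Appendix D, which keeps the dimension linear in $d$.

## B Proof of Theorem 1

Write $Z_k=A^kX$, let $\Pi_k$ project onto its column space, and set $f(k)=\log\det(Z_k^\top Z_k)$. Every $Z_k$ has rank $d$, because $\ker A^k=\ker A$ for $k\ge1$.

For $1\le k<L$, let $\alpha_{k1},\dots,\alpha_{kd}$ be the principal angles between $\operatorname{col}(Z_{k-1})$ and $\operatorname{col}(Z_{k+1})$. Symmetry gives $Z_{k-1}^\top Z_{k+1}=Z_k^\top Z_k$, so

$$\prod_j\cos^2\alpha_{kj}=\frac{\det(Z_{k-1}^\top Z_{k+1})^2}{e^{f(k-1)+f(k+1)}}=e^{2f(k)-f(k-1)-f(k+1)}.$$

Using $\sin^2\alpha\le-\log\cos^2\alpha$ and summing over $k$, we get

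$$\sum_{k,j}\sin^2\alpha_{kj}\le[f(L)-f(L-1)]-[f(1)-f(0)]\le2d\log\kappa,$$

where the last step uses $f(L)-f(L-1)\le2d\log\|A\|$.

The positive eigenvalues of $\Pi_{k+1}-\Pi_{k-1}$ are the nonzero values $\sin\alpha_{kj}$. The sum of the positive diagonal entries of a symmetric matrix is at most the sum of its positive eigenvalues. Treating even and odd depths separately gives

$$\bar\ell_i\le(\Pi_0)_{ii}+(\Pi_1)_{ii}+\sum_{k=1}^{L-1}\max\{0,(\Pi_{k+1}-\Pi_{k-1})_{ii}\}.$$

Summing over $i$ and applying Cauchy–Schwarz,

$$\Lambda_L\le2d+\sum_{k,j}\sin\alpha_{kj}\le2d+\sqrt{dL\cdot2d\log\kappa}.\qquad\blacksquare$$

## C Proof of Theorem 2

The expected sample size follows from Theorem 1. Fix $k$, and write $Q=Q_k$ and $\mathbf r=\mathbf y-QQ^\top\mathbf y$.

The matrix Chernoff bound [14] states that a sum of independent $d\times d$ positive semidefinite matrices, with mean $I$ and summands of norm at most $b$, is $\succeq I/2$ except with probability $de^{-1/(8b)}$. It applies to $Q^\top S^2Q$ with $b=1/(C\log2d)$, after splitting the deterministic terms ($p_i=1$) into small equal pieces. Also, since $Q^\top\mathbf r=0$,

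$$\mathbb E\|Q^\top S^2\mathbf r\|^2=\sum_{i:p_i>0}(p_i^{-1}-1)\,\ell_i(Q)\,r_i^2\le\varepsilon\|\mathbf r\|^2/C.$$

The excess loss of $\tilde{\mathbf w}_k$ equals $\|(Q^\top S^2Q)^{-1}Q^\top S^2\mathbf r\|^2$. For large $C$, Markov's inequality shows that it is at most $\varepsilon\|\mathbf r\|^2$ with probability at least $0.9$.

For the simultaneous guarantee we use median selection [15]. Run $O(\log(2L/\beta))$ independent copies with accuracy $\varepsilon/9$. With probability $1-\beta$, at every depth more than half of the predictions lie within $s=\sqrt\varepsilon\|\mathbf r\|/3$ of the optimal one. Choose the prediction that is the center of the smallest ball containing more than half of them. That ball has radius at most $2s$ and contains a good prediction. Its center is therefore within $3s$ of the optimal prediction, which gives (2). $\blacksquare$

## D Proof of Theorem 3

**Reduction:** Let $P$ project onto the range of $A$. Replace $A$ by $|A|/\|A\|$ on that range, and replace $X$ by $PX$. This does not increase $\kappa$. If $V$ works for the new pair, then $V+\operatorname{sign}(A)V+\operatorname{col}((I-P)X)$ works for the original pair.

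We may therefore assume that $A\succ0$ and $\|A\|=1$, and prove the claim for nonnegative combinations. After an orthogonal change of coordinates, $A=\operatorname{diag}(e^{-t_i})$ with $t_i\ge0$.

For $g:\mathbb R\to\mathbb R$, define

$$G_g=\sum_ie^{-2g(t_i)}\mathbf x_i\mathbf x_i^\top,\qquad F_g(a)=\sum_{i:\,t_i\ge a}e^{-2g(t_i)}\,\mathbf x_i^\top G_g^{-1}\mathbf x_i .$$

Thus $F_g(a)\in[0,d]$ is the leverage on $\{t_i\ge a\}$ after row $i$ is scaled by $e^{-g(t_i)}$. We write $F_s$ when $g(t)=st$.

**Lemma 1.** If $g_2-g_1$ is nondecreasing, then $F_{g_2}(a)\le F_{g_1}(a)$ for all $a$. Moreover, $\int_0^\infty F_s(a)\,da\le d\log\kappa$ for all $s\ge1$.

*Proof.* Split $G_g=G^++G^-$ into the terms with $t_i\ge a$ and those with $t_i<a$. Then

$$F_g(a)=\operatorname{tr}\,G^+(G^++G^-)^{-1}=d-\operatorname{tr}\,G^-(G^++G^-)^{-1}.$$

Adding a constant to $g$ leaves $F_g$ unchanged, so assume $g_1(a)=g_2(a)$. Passing from $g_1$ to $g_2$ then increases $G^-$ and decreases $G^+$ in the semidefinite order. Make these changes in that order. The first cannot increase $F$ by the first expression, and the second cannot by the second expression.

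For $f(s)=\log\det(X^\top A^{2s}X)$, differentiation gives $\int_0^\infty F_s(a)\,da=-f'(s)/2$. By the first claim, this is nonincreasing in $s$. For $s\ge1$ it is thus at most its average over $[0,1]$, which is $(f(0)-f(1))/2=d\log\kappa$. $\blacksquare$

For real $h\ge1$ and integers $2\le j\le L/h$, let $\mathcal K_j$ be the set of vectors $(\varphi(t_i)\,\mathbf x_i^\top\mathbf w)_i$. Here $\mathbf w\in\mathbb R^d$, and $\varphi$ is a nonnegative combination of the functions $e^{-kt}$ with $jh\le k<(j+1)h$.

**Lemma 2.** For every $\eta\ge1$, there are subspaces $V_j$ such that $V_j$ $(4e^{-\eta})$-captures $\mathcal K_j$ and

$$\sum_j\dim V_j\le48\,d\eta L/h+24\,dh\log\kappa .$$

*Proof.* Let $\omega=\eta/h$ and $a_b=b\omega$. For $b\ge0$, define the band $I_b=[a_b,a_{b+1})$ and the window $W_b=[a_{b-3},a_{b+3})$.

*Step 1: the directions kept in each cell.* For the cell $(j,b)$, set

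$$g(t)=\begin{cases}(j-1)h\,(t-a_b),&t\le a_b,\\ (j+2)h\,(t-a_b),&t\ge a_b.\end{cases}$$

Split $G_g=G_{\rm in}+G_{\rm out}$ according to whether $t_i\in W_b$. Choose a $G_g$-orthonormal basis that diagonalizes $G_{\rm in}$. Let $E_{jb}$ be the span of the basis vectors $\mathbf v$ with $\mathbf v^\top G_{\rm in}\mathbf v>1/2$.

Decompose any $\mathbf w$ in this basis as $\mathbf w'_b+\mathbf w''_b$, where $\mathbf w'_b\in E_{jb}$ and $\mathbf w''_b$ uses the remaining basis vectors. Both quadratic forms are diagonal in this basis, so

$$\mathbf w_b''^\top G_{\rm in}\mathbf w''_b\le\mathbf w_b''^\top G_{\rm out}\mathbf w''_b\le\mathbf w^\top G_{\rm out}\mathbf w. \tag{4}$$

*Step 2: counting the directions.* The functions $g(t)-(j-1)ht$ and $(j+2)ht-g(t)$ are nondecreasing. Lemma 1 therefore gives

$$\tfrac12\dim E_{jb}\le\operatorname{tr}G_{\rm in}G_g^{-1}=F_g(a_{b-3})-F_g(a_{b+3})\le F_{(j-1)h}(a_{b-3})-F_{(j+2)h}(a_{b+3}).$$

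Put $T_j=\sum_{b\ge3}F_{jh}(a_b)$. Since $F_s(a)$ is nonincreasing in $a$, Lemma 1 gives $0\le T_j\le d\log\kappa/\omega$ for $j\ge1$. Summing the display over $b\ge0$ yields at most $6d+T_{j-1}-T_{j+2}$. The sum over $j$ now telescopes:

$$\sum_{j,b}\dim E_{jb}\le12\,dL/h+2(T_1+T_2+T_3)\le12\,dL/h+6\,dh\log\kappa/\eta. \tag{5}$$

*Step 3: the discarded directions are negligible.* Fix $\mathbf u=(\varphi(t_i)\mathbf x_i^\top\mathbf w)_i\in\mathcal K_j$. We claim that

$$\varphi(t)\le e^{2\eta}\varphi(a_b)e^{-g(t)}\ \ (t\in I_b),\qquad \varphi(a_b)e^{-g(t)}\le e^{-h|t-a_b|}\varphi(t)\ \ (t\in\mathbb R). \tag{6}$$

For $\varphi=e^{-kt}$, these follow from $h|t-a_b|\le g(t)-k(t-a_b)\le2h|t-a_b|$. Both are preserved under nonnegative combinations.

Define $u''_i=\varphi(t_i)\mathbf x_i^\top\mathbf w''_b$ for $t_i\in I_b$. By (4) and (6),

$$\sum_{t_i\in I_b}(u_i'')^2\le e^{4\eta}\varphi(a_b)^2\,\mathbf w^\top G_{\rm out}\mathbf w\le e^{4\eta}\sum_{t_i\notin W_b}e^{-2h|t_i-a_b|}u_i^2 .$$

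For fixed $t$, the sum of $e^{-2h|t-a_b|}$ over all $b$ with $t\notin W_b$ is at most $2e^{-6\eta}/(1-e^{-2\eta})\le4e^{-6\eta}$. Hence $\|\mathbf u''\|\le2e^{-\eta}\|\mathbf u\|$, and $\mathbf u':=\mathbf u-\mathbf u''$ has norm at most $2\|\mathbf u\|$.

*Step 4: polynomial approximation.* On $I_b$, write

$$e^{-kt}=e^{-ka_b}\,e^{-(j+1)h(t-a_b)}\,e^z,\qquad z=((j+1)h-k)(t-a_b)\in[0,\eta].$$

Keep the first $q=\lceil3\eta\rceil\le4\eta$ terms of the series for $e^z$. The relative error is

$$e^{-z}\sum_{m\ge q}z^m/m!\le e^{-q+(e-1)z}\le e^{-\eta}.$$

The same relative error then holds for $\varphi$. Let $V_j$ be spanned by the vectors

$$\big(\mathbf 1[t_i\in I_b]\,e^{-(j+1)ht_i}\,t_i^m\,\mathbf x_i^\top\mathbf v\big)_i,\qquad b\ge0,\quad 0\le m<q,\quad\mathbf v\in E_{jb}.$$

Then $\operatorname{dist}(\mathbf u',V_j)\le e^{-\eta}\|\mathbf u'\|$, so $\operatorname{dist}(\mathbf u,V_j)\le4e^{-\eta}\|\mathbf u\|$. Multiplying (5) by $4\eta$ gives the dimension bound. $\blacksquare$

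**Combining the blocks:** Errors from different blocks could point in the same direction. We handle this by adding the few directions in which that can happen.

Set $\eta=\log(32/\delta)$, $\rho=\log(e\kappa)$, $h=\sqrt{L\eta/\rho}$ and $B=72d\sqrt{L\rho\eta}$. If $h<1$, the full span of $\mathcal P_L$ has dimension at most $d(L+1)\le B$, and we are done. Otherwise let $V_0=\sum_{k<2h}\operatorname{col}(A^kX)$, which has dimension at most $3hd\le B$.

For each $m\ge1$, apply Lemma 2 with the same $h$ and with $m\eta$ in place of $\eta$. This gives subspaces $V_{j,m}$ with $\sum_j\dim V_{j,m}\le mB$. Let

$$M_m=\sum_j\Pi_{V_{j,m}+V_{j,m+1}},$$

and let $U_m$ be spanned by the eigenvectors of $M_m$ with eigenvalue above $4^m$. Taking traces gives $\dim U_m\le(2m+1)4^{-m}B$. Therefore

$$V:=V_0+\sum_jV_{j,1}+\sum_{m\ge1}U_m$$

has dimension at most $4B$.

Split $\mathbf u=\sum_k\theta_kA^kX\mathbf w$ by depth as $\mathbf u_0+\sum_{j\ge2}\mathbf u_j$, with $\mathbf u_0\in V_0$ and $\mathbf u_j\in\mathcal K_j$. In each coordinate the summands have the same sign, so $\sum_j\|\mathbf u_j\|^2\le\|\mathbf u\|^2$. Put $\mathbf z_{j,m}=(\Pi_{V_{j,m+1}}-\Pi_{V_{j,m}})\mathbf u_j$. Then $\|\mathbf z_{j,m}\|\le8e^{-m\eta}\|\mathbf u_j\|$, and

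$$\mathbf u=\mathbf u_0+\sum_j\Pi_{V_{j,1}}\mathbf u_j+\sum_{m\ge1}\sum_j\mathbf z_{j,m}.$$

Let $\mathbf v$ be a unit vector orthogonal to $V$. Since $\mathbf z_{j,m}\in V_{j,m}+V_{j,m+1}$, Cauchy–Schwarz gives

$$|\langle\mathbf v,\mathbf u\rangle|\le\sum_{m\ge1}(\mathbf v^\top M_m\mathbf v)^{1/2}\Big(\sum_j\|\mathbf z_{j,m}\|^2\Big)^{1/2}\le\sum_{m\ge1}2^m\cdot8e^{-m\eta}\|\mathbf u\|\le\delta\|\mathbf u\|.\qquad\blacksquare$$

## E Proof of Theorem 4

**A subspace for $\mathcal B_L$:** In a connected graph, the smallest nonzero eigenvalue of the normalized Laplacian is at least $1/(\text{diameter}\cdot\text{volume})$ [16, Lemma 1.9]. Apply this to the components of the bipartite double cover, whose normalized adjacency spectrum is $\pm\operatorname{spec}(\hat A)$. It follows that every eigenvalue $\lambda\ne\pm1$ of $\hat A$ satisfies $|\lambda|\le1-1/(4n^3)$.

Let $H$ be the sum of the corresponding eigenspaces. On $H$, the operator $T=(I+\hat A)(I-\hat A)^{-1}$ is positive definite, with condition number at most $64n^6$. For $\mathbf u\in\mathcal B_L$,

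$$\Pi_H\mathbf u=\sum_k\theta_kT^kX'\mathbf w,\qquad X'=(I-\hat A)^L\Pi_HX.$$

Apply Theorem 3 and Proposition 1 to $T$ and a column basis of $X'$. Then add the projections of $\operatorname{col}(X)$ onto the eigenspaces for $1$ and $-1$, which costs at most $2d$ dimensions. The result $\delta$-captures $\mathcal B_L$ and has dimension $O(d\sqrt{L\log n\log(1/\delta)})$.

**Selection:** In either case, let $V$ $\delta'$-capture $\mathcal F$, where $\delta'=c\delta$, and put $\Delta=\operatorname{dist}(\mathbf y,V)$. We use the following result of Chen and Price [5]. For $0<\gamma<1$, one can read $O(\dim V/\gamma)$ labels nonadaptively and return $\hat{\mathbf y}\in V$ such that $\|\hat{\mathbf y}-\Pi_V\mathbf y\|^2\le\gamma\Delta^2$ with probability at least $2/3$.

Take $\gamma=\varepsilon^2/4$ and condition on this event, so that $\|\hat{\mathbf y}\|\le2\|\mathbf y\|$. Choose $\hat{\mathbf u}\in\mathcal F$ that minimizes $\|\Pi_V\hat{\mathbf u}-\hat{\mathbf y}\|$ up to an additive $\delta'\|\hat{\mathbf y}\|$.

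The vector $\mathbf y'=\hat{\mathbf y}+(I-\Pi_V)\mathbf y$ is within $\varepsilon\Delta/2$ of $\mathbf y$. It also satisfies $\|\mathbf v-\mathbf y'\|^2=\|\mathbf v-\hat{\mathbf y}\|^2+\Delta^2$ for all $\mathbf v\in V$. Hence, for every $\mathbf u\in\mathcal F$,

$$\|\Pi_V\hat{\mathbf u}-\mathbf y\|\le\|\Pi_V\mathbf u-\mathbf y\|+\varepsilon\Delta+2\delta'\|\mathbf y\|\le(1+\varepsilon)\|\Pi_V\mathbf u-\mathbf y\|+2\delta'\|\mathbf y\|.$$

Taking $\mathbf u=0$ shows that $\|\Pi_V\hat{\mathbf u}\|$, and therefore $\|\hat{\mathbf u}\|$, is $O(\|\mathbf y\|)$. Only vectors with $\|\mathbf u\|\le2\|\mathbf y\|$ affect the infimum in (3). Removing the two projections thus costs $O(\delta')\|\mathbf y\|$, which proves (3) for small $c$. $\blacksquare$

## F Proof of Theorem 5

**Lemma 3.** Let $\mathbf y_1,\dots,\mathbf y_m$ have disjoint supports. Suppose that, for each $j$, a designated output of an algorithm has positive inner product with $\mathbf y$, with probability at least $2/3$, both for $\mathbf y=\mathbf y_j$ and for $\mathbf y=-\mathbf y_j$. Then the algorithm reads at least $m/3$ labels in expectation when $\mathbf y=0$.

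*Proof.* Fix the random bits. If the run on $0$ avoids the support of $\mathbf y_j$, then the runs on $\pm\mathbf y_j$ give the same output, and at least one fails. The two success probabilities sum to at least $4/3$. The run on $0$ therefore visits each support with probability at least $1/3$. $\blacksquare$

The hypothesis holds whenever a valid output must satisfy $\|\mathbf y-\mathbf u\|<\|\mathbf y\|$.

**A schedule:** We construct $R$ components that dominate at different depths. Set $N=n^{1/4}$, $\tau=\log N$ and $R=\lfloor c_0\min\{L,\sqrt{L\tau}\}\rfloor$. Here $c_0$ is a small constant, and $C$ is then taken large. Put $\beta=\tau/(4R)$, $\Delta=\lfloor L/(2R)\rfloor$ and $k_0=\lceil L/2\rceil$. For $1\le r\le R$, define

$$t_r=\tau+r\beta,\qquad k_r=k_0+r\Delta\le L,\qquad b_r=\beta r(k_0+r\Delta/2)\le\tau L/4.$$

Direct expansion gives $t_rk_r-b_r\ge\tau k_r$ and

$$t_sk_r-b_s=(t_rk_r-b_r)-\tfrac12\beta\Delta(s-r)^2,\qquad\beta\Delta\ge\frac1{16c_0^2}. \tag{7}$$

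Suppose that component $s$ has norm $\Theta(e^{t_sk-b_s})$ at depth $k$, up to a factor common to all components. For small $c_0$, equation (7) shows that component $r$ holds at least $99\%$ of the squared norm at depth $k_r$.

**Part 1:** Component $r$ is a clique on $m=\lceil e^{t_r}\rceil$ nodes with a pendant path of $p=\lceil b_r/\log m\rceil\le L$ nodes. Number the path $1,\dots,p$ from its free end, and call the adjacent clique node $p+1$. The other $m-1$ clique nodes form the *core*. Give node $1$ the feature value $\xi=\lceil m^{p+1/2}e^{-b_r}\rceil\le m^{3/2}+1\le n$, and give all other nodes the value $0$.

A path has adjacency norm at most $2$. By Weyl's inequalities, the top eigenvalue of the component satisfies $\lambda\in[m-1,m+1]$, and all other eigenvalues have magnitude at most $3$.

Let $\boldsymbol\phi$ be the unit Perron vector, with common value $a$ on the core. The eigenvalue equations give $\phi_{p+1}=(\lambda-m+2)a\in[a,3a]$. By induction, they also give $\phi_{i+1}/\phi_i\in[\lambda-1,\lambda]$ for $1\le i\le p$. So the core holds a fraction $1-O(1/m)$ of $\|\boldsymbol\phi\|^2$.

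Since $m\ge N\ge CL$, we have $\phi_1=\Theta(m^{-p-1/2})$ and $\lambda^k=\Theta(e^{t_rk})$ for $k\le L$. On this component, the propagated feature is therefore

$$\Theta(e^{t_rk-b_r})\,\boldsymbol\phi+(\text{a vector of norm at most }n3^k).$$

At depth $k_r\ge L/2$, the remainders of all components have total norm at most $N^83^{k_r}$. This is negligible compared with $e^{t_rk_r-b_r}\ge N^{k_r}$. By (7), core $r$ holds at least half of the squared norm. By symmetry, the propagated feature is constant on that core.

Take $d$ disjoint copies of this graph, one for each feature. They use at most $dR(2N^{5/4}+L)\le n$ nodes, and we pad with isolated nodes. Each of the $dR$ cores has total leverage at least $1/2$ at its depth, so $\Lambda_L\ge dR/2$.

If $\mathbf y$ is the indicator of a subset $T$ of a copy of core $r$, then

$$\min_{\mathbf w}\|\mathbf y-A^{k_r}X\mathbf w\|^2\le\Big(1-\frac{|T|}{2(m-1)}\Big)\|\mathbf y\|^2 .$$

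Each core contains at least $1/(8\varepsilon)$ disjoint sets of size $\lceil3\varepsilon m\rceil$. Since $(1+\varepsilon)(1-3\varepsilon/2)<1$, Lemma 3 gives a bound of $dR/(24\varepsilon)$ for all-depth training. For model selection, take whole cores. Since $(1+\varepsilon)/\sqrt2+\delta<1$, Lemma 3 gives $dR/3$.

**Part 2:** On a cycle of even length $m=2\lceil N^2\rceil$, the matrix $(I+\hat A)/2$ has eigenvalues $\sin^2(\pi j/m)$. These range from $0$ to $1$, with consecutive gaps at most $\pi/m$. Since $e^{t_r-2\tau}\in[1/N,1]$, some eigenvalue equals $e^{t_r-2\tau}(1+O(1/N))$.

Let component $r$ be such a cycle, and let its feature be $e^{-b_r}$ times a corresponding unit eigenvector $\boldsymbol\phi_r$. Take $d$ copies as before, and pad with one cycle whose features are zero. The filter $(I+\hat A)^{k_r}$ is allowed in $\mathcal B_L$. By (7), each copy of $\pm\boldsymbol\phi_r$ is within distance $0.1$ of $\mathcal B_L$. Lemma 3 gives $dR/3$.

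**Part 3:** Take $d$ directed paths on $L+1$ nodes each, with one unit feature at the start of each path. Every standard basis vector on these paths is a prediction at some depth.

For signed filters, take $d$ copies of $L+1$ cycles, with features given by eigenvectors for $L+1$ distinct eigenvalues. Signed coefficients give all polynomials of degree at most $L$, so Lagrange interpolation isolates each cycle. In both cases, Lemma 3 gives $d(L+1)/3$. $\blacksquare$

## G Proof of Theorem 6

Let $\rho=\min\{L,\frac1{20}\log\kappa_0\}\ge1$ and $\sigma^2=\rho/L\le1$. Let $\nu$ be the Gaussian measure $\mathcal N(0,\sigma^2)$. The functions $u_k(t)=e^{kt-k^2\sigma^2}$ satisfy

$$\langle u_k,u_l\rangle_\nu=e^{-\sigma^2(k-l)^2/2}.$$

Put $\Delta=\big\lceil\sigma^{-1}\sqrt{5/\log(1/\delta)}\,\big\rceil\le L$, $m=\lfloor L/\Delta\rfloor$ and $a=\sigma\Delta\le2$. Let $\Gamma$ be the Gram matrix of $u_\Delta,u_{2\Delta},\dots,u_{m\Delta}$, and let $\psi$ be the density of $\mathcal N(0,a^2)$. Restricting the integral below to $[-\pi,\pi]$ and using Parseval's identity gives

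$$\mathbf z^\top\Gamma\mathbf z=\int\Big|\sum_jz_je^{\mathrm ij\xi}\Big|^2\psi(\xi)\,d\xi\ge2\pi\psi(\pi)\|\mathbf z\|^2\ge\gamma\|\mathbf z\|^2,$$

where $\gamma:=e^{-5/a^2}\ge\max\{\delta,e^{-5L}\}$.

Now restrict $\nu$ to $|t|\le10\rho$. The measure $u_k^2\,d\nu$ is Gaussian, with variance $\sigma^2$ and mean $2k\sigma^2\in[0,2\rho]$. Each $u_k$ thus loses at most $2e^{-32\rho L}$ of its squared norm. The restriction subtracts from $\Gamma$ a positive semidefinite matrix of trace at most $2Le^{-32L}\le\gamma/2$. The new Gram matrix is therefore $\succeq(\gamma/2)I$.

Gaussian quadrature in the variable $\lambda=e^t$ gives $L+1$ nodes $\lambda_i\in[e^{-10\rho},e^{10\rho}]$ and weights $\nu_i>0$ that reproduce all moments of the restricted measure up to degree $2L$. Take $A=\operatorname{diag}(\lambda_i)$ and $\mathbf x=(\sqrt{\nu_i})_i$, and form $d$ disjoint copies. By Proposition 1, $\kappa\le e^{20\rho}\le\kappa_0$.

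The set $\mathcal P_L$ now contains $md$ vectors of norm at most $1$ whose Gram matrix is $\succeq(\gamma/2)I$. If $\dim V\le md/2$, the Eckart–Young theorem shows that their squared distances to $V$ sum to at least $md\gamma/4$. One of them then has squared distance at least $\delta/4>\delta^2$, so $V$ does not $\delta$-capture $\mathcal P_L$. Hence every subspace that does has dimension greater than

$$\frac{md}2\ge\frac d8\min\Big\{L,\sqrt{L\rho\log(1/\delta)/5}\Big\},$$

which is the claimed bound. $\blacksquare$
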